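# The cost of the approximation criterion: a tight trade-off between time and latency in online sparsification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online kernel machines limit their model order with a sparsification criterion. The approximation criterion keeps a sample when its distance to the span of the $m$ current atoms reaches a threshold, and it costs about $m^2$ operations per sample. The distance, coherence and Babel criteria cost about $m$ operations, but they do not measure that distance. In this paper, we determine how much of this gap is necessary, for criteria that access the samples only through a kernel. The answer depends on the latency $b$, namely the number of instants within which a sample must be accepted or discarded. For independent, identically distributed samples, the optimal cost per sample is $m+m^2/b$, up to logarithmic factors. The upper bound holds for every kernel and every threshold, with an arbitrarily small fixed relative tolerance on the threshold. The lower bound is unconditional and holds for all randomized algebraic algorithms at small thresholds. For samples in arbitrary order, nearly linear cost is attained with latency $m^2$. As a consequence, the predictive variances of any Gaussian process at many test points can be computed, to relative accuracy, at nearly the cost of its predictive means.

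**Index Terms.** Sparsification criteria, approximate linear dependency, kernel-based methods, Gaussian processes, online learning, randomized algorithms, algebraic complexity.

## I. Introduction

A kernel machine has one parameter per training sample. To learn from a stream, it must restrict its expansion to a small subset of the samples, called the dictionary. The reference rule for selecting this subset is the approximation criterion, used in sparse Gaussian processes [2] and in kernel recursive least squares [3]. It offers a two-sided guarantee: each discarded sample is close to the span of the dictionary, and each accepted sample is far from the span of its predecessors. With $m$ atoms, it requires a linear solve, hence about $m^2$ operations, at each instant.

This cost has motivated criteria that use only pairwise comparisons, namely the distance [4], coherence [5] and Babel [6], [7] criteria. Honeine [1] studied them together and related them to the approximation criterion through bounds on their approximation errors. However, such bounds cannot make the two families equivalent. Take the linear kernel and a long uniform stream on the unit sphere of $\mathbb R^d$. The approximation criterion keeps at most $d$ atoms, while the distance criterion with the same threshold $\delta$ keeps on the order of $\delta^{1-d}$. It is therefore natural to ask whether *any* criterion has both the two-sided guarantee and the linear cost.

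To the best of our knowledge, later work leaves this question open. Ridge leverage score sampling [8], [9] and accelerated randomly pivoted Cholesky [10] still spend at least $m^2$ operations per sample. Fast matrix multiplication, with exponent $\omega$, lowers the cost of batch computations to $m^{\omega-1}$ per sample; see for instance [11]. Uniform presampling [12] does not examine each sample, and its cost grows as the regularization decreases. Random projections estimate residual norms quickly when explicit features, or a factor of the Gram matrix, are available [13], [14]. With a kernel alone, they estimate the norm of the *projection* of a sample. The residual then follows by a subtraction, which multiplies the cost by $R^4/\delta^4$ when the kernel is bounded by $R^2$.

This paper answers the question. Instantaneous decisions need quadratic cost, while a delay of $m$ instants allows nearly linear cost, and the whole trade-off between these cases is determined. Table I summarizes the results.

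**Table I.** Amortized cost per sample on long streams, without logarithmic factors.

| Criterion | Two-sided guarantee | Stream | Latency | Cost |
|---|---|---|---|---|
| Distance, coherence, Babel | no | any | $1$ | $m$ |
| Approximation | yes | any | $1$ | $m^2$ |
| Same, with random projections | yes | any | $1$ | $mR^4/\delta^4$ |
| Same, with fast matrix products | yes | any | $m$ | $m^{\omega-1}$ |
| **Theorem 1** | yes | i.i.d. or smooth | $b$ | $m+m^2/b$ |
| **Theorem 2** | yes | any | $b$ | $m+m^2/\sqrt b$ |
| **Theorem 3** (lower bound, small $\delta$) | | i.i.d. | $b$ | $m+m^2/b$ |

Several known ideas enter the proofs. Checking a block of samples with a few random products goes back to Freivalds [15]. We use the diagonal estimator of [16], whose variance can be reduced by deflation [17], [18]. Deflating each block separately would be too expensive here. The key step is to show that one set of $O(m)$ samples, selected by a Babel-type test on the residuals, deflates all the blocks of the stream. That step uses a union bound in the manner of sample compression [19]. The lower bound adapts the parameter counting of Motzkin, Belaga and Pan [20, Ch. 5] to a randomized decision problem with a gap. Related lower bounds for exact matrix-vector products over finite fields are given in [21].

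Section II states the problem, and Section III describes the proposed criterion. Section IV bounds its cost, and Section V proves the matching lower bound. Section VI treats the errors on arbitrary samples and features. Section VII concludes.

## II. Kernel-based machines for online learning

### A. Setting

Let $\kappa$ be a measurable positive semidefinite kernel, with reproducing kernel Hilbert space $\mathbb H$. For a finite set $A$ of samples, let $P_A$ be the orthogonal projection onto the span of the functions $\kappa(x,\cdot)$, $x\in A$. The residual and the quadratic approximation error of a sample $x$ are
$$
r_A(x)=(I-P_A)\kappa(x,\cdot),\qquad e_A(x)=\|r_A(x)\|_{\mathbb H}^2 .
$$
The error can only decrease when $A$ grows. More precisely, if $e_A(z)>0$, then
$$
e_A(x)-e_{A\cup\{z\}}(x)=\frac{\langle r_A(x),r_A(z)\rangle_{\mathbb H}^2}{e_A(z)}. \tag{1}
$$

We work in exact real arithmetic. A kernel evaluation, an arithmetic operation, a square root, a comparison and a random draw each count as one operation. An upper bound $n$ on the length of the stream is known. For a failure probability $\eta\in(0,1/2]$, we write
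$$
\ell=\ln(2n/\eta)>1 .
$$
In the cost bounds, $m$ denotes the final number of atoms, taken to be at least one.

### B. Approximation criterion

A criterion receives $x_1,\dots,x_n$, and irrevocably accepts each sample into the dictionary $D$ or discards it. Let $\delta>0$ and $\varepsilon\in(0,1)$. We call a run **$(\delta,\varepsilon)$-faithful** if each decision satisfies, for the dictionary at the time of that decision,
$$
x\text{ discarded}\ \Rightarrow\ e_D(x)<\delta^2,\qquad
x\text{ accepted}\ \Rightarrow\ e_D(x)\ge(1-\varepsilon)\delta^2. \tag{2}
$$
For $\varepsilon=0$ and decisions made in order of arrival, this is the approximation criterion. Faithfulness concerns every sample, including a single outlier in a long stream.

### C. Issues studied in this paper

A criterion has **latency** $b$, with $1\le b\le n$, if it decides on $x_t$ before receiving $x_{t+b}$. The criteria in [1] have latency one. We seek the least cost of a faithful criterion with latency $b$, uniformly over the kernel and the threshold. We also seek the cost of computing the errors $e_D(x)$ themselves.

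## III. An online sparsification criterion with latency

In this section and the next, we divide the kernel by $\delta^2$, so that $\delta=1$. We set $L=13\ell$.

### A. The shadow dictionary

Besides $D$, the criterion keeps a set $A\supseteq D$, called the *shadow dictionary*. Its additional elements speed up the computations and take no part in the model. Initially $A=D$, and $D$ is empty unless stated otherwise.

For each of the two sets, we keep the Cholesky factor of the Gram matrix of a maximal linearly independent subset. Adding a sample, or computing one error exactly, takes $O((|A|+1)^2)$ operations.

Let $z_1,\dots,z_j$ be a block of samples, and let $S$ be the Gram matrix of their residuals $r_A(z_i)$. In terms of Gram matrices, with $A$ restricted to its independent subset,
$$
S=K_{zz}-K_{zA}K_{AA}^{-1}K_{Az}.
$$
We never form $S$. A product $Sg$ needs a single linear solve, and costs $O((|A|+j)^2)$ operations for the whole block.

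### B. A Babel test on the residuals

Consider the quadratic Babel measures
$$
\beta_i=\sum_{l=1}^jS_{il}^2,\qquad i=1,\dots,j .
$$
We estimate $\beta_i$ by averaging $(Sg)_i^2$ over $\lceil192\ell\rceil$ independent vectors $g$ of random signs. The block *passes* if all the estimates are at most $2L$. Otherwise it *fails*, and a sample with the largest estimate is its *witness*. The empty block passes.

### C. Estimating the errors

For a block that passes, we use the decomposition
$$
e_D(z_i)=S_{ii}+\|w_i\|_{\mathbb H}^2,\qquad w_i=(P_A-P_D)\kappa(z_i,\cdot).
$$
Each term is estimated by an average over $q=\lceil512L\ell/\varepsilon^2\rceil$ fresh sign vectors.

For the first term, we average $g_i(Sg)_i$.

For the second term, let $(\psi_k)$ be the orthonormal basis of the span of $A$ given by the Cholesky factor. Set $\psi=(I-P_D)\sum_kg_k\psi_k$. By the reproducing property,
$$
\psi(z_i)=\sum_kg_k\langle\psi_k,w_i\rangle_{\mathbb H},
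$$
and we average $\psi(z_i)^2$. The expansion of $\psi$ over $A$ takes $O(|A|^2)$ operations, and each value $\psi(z_i)$ takes $O(|A|)$ more.

The sum of the two averages is denoted $\hat e_i$.

### D. The criterion

The criterion works in rounds, with a nondecreasing block length $s$ specified later. Undecided samples wait in a queue. A round first fills the queue to $s$ samples, or fewer if the stream ends. Denote them by $z_1,\dots,z_{s'}$, in order of arrival.

1. Test the whole queue. If it passes, set $j=s'$. Otherwise, find by bisection an index $j<s'$ such that the prefix of length $j$ has passed and the prefix of length $j+1$ has failed. Bisection keeps one passing and one failing length, so it needs no monotonicity.
2. Compute $\hat e_1,\dots,\hat e_j$ on the prefix of length $j$. Discard $z_1,z_2,\dots$ as long as $\hat e_i<1-\varepsilon/2$. If a sample of the prefix with $\hat e_i\ge1-\varepsilon/2$ is reached, accept it and end the round.
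3. If nothing was accepted and $j<s'$, compute $e_D(z_{j+1})$ exactly. Accept $z_{j+1}$ if this error is at least $1$. Otherwise, discard it, and add the witness of the prefix of length $j+1$ to $A$ only. We call this witness a *pivot*.

An accepted sample joins both $D$ and $A$. Each round decides on a nonempty interval of the stream, and adds at most one sample of this interval to $A$.

**Lemma 1 (Accuracy and cost of a round).** *A round costs $O(\varepsilon^{-2}\ell^2(|A|+s)^2)$ operations. For every stream, with probability at least $1-\eta/2$, the following statements hold throughout the run:*

*(a) every witness satisfies $\beta_i>L$;*

*(b) every estimate satisfies $|\hat e_i-e_D(z_i)|\le\frac\varepsilon4\,(1+e_D(z_i))$;*

*(c) every decision satisfies (2).*

*Proof.* A round runs $O(\ell)$ tests with $O(\ell)$ sign vectors each, and then uses $2q=O(\varepsilon^{-2}\ell^2)$ further vectors. This gives the cost.

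We apply the two inequalities of the Appendix, conditionally on the past. By (7), an estimate of $\beta_i$ lies in $[\beta_i/2,3\beta_i/2]$, except with probability $2e^{-4\ell}$. When all these estimates are accurate, a witness has $\beta_i>4L/3$, and a passing block has $\beta_i\le4L$ for all $i$.

For such a block, (8) shows that $S_{ii}$ is estimated within $\varepsilon/4$, except with probability
$$
2\exp\big(-q\varepsilon^2/(128L)\big)\le2e^{-4\ell}.
$$
By (7), $\|w_i\|^2$ is estimated within $\frac\varepsilon4\|w_i\|^2\le\frac\varepsilon4e_D(z_i)$, except with probability $2\exp(-q\varepsilon^2/192)\le2e^{-4\ell}$. A run has at most $3n^3$ estimates, and $6n^3e^{-4\ell}\le\eta/2$. This proves (a) and (b).

By (b), an error $e_D(z_i)\ge1$ gives $\hat e_i\ge1-\varepsilon/2$, while an error below $1-\varepsilon$ gives $\hat e_i<1-\varepsilon/2$. Step 3 is exact. This proves (c). ∎

## IV. Computational complexity: upper bounds

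The criterion is faithful on every stream, and its cost depends on the number of pivots. We bound this number first for random streams, and then reduce arbitrary streams to that case.

### A. Size of the shadow dictionary

Following [22], a stream is **$\rho$-smooth** if there is a probability measure $\mu$ such that the law of each $x_t$, given the previous samples, has a density at most $\rho$ with respect to $\mu$. Independent, identically distributed (i.i.d.) streams correspond to $\rho=1$. Markov chains with bounded transition densities relative to $\mu$ are also smooth. The criterion knows neither $\mu$ nor $\rho$.

**Lemma 2 (Number of pivots).** *Run the criterion on a $\rho$-smooth stream with $\rho\le n$, starting from any fixed $A=D=D_0$. With probability at least $1-\eta$, the statements of Lemma 1 hold and, after every round,*
$$
p\le a+\rho s .
$$
*Here $p$ and $a$ are the numbers of pivots and of acceptances so far, and $s$ is the current block length.*

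*Proof.* The rounds depend on the samples, so we prove a bound that holds for all possible rounds simultaneously.

A *pattern* consists of an integer $s\le n$, disjoint intervals $I_1<\dots<I_M$ of $\{1,\dots,n\}$ of length at most $s$, and one index $t_k\in I_k$ for each $k$. For a fixed pattern, define
$$
A_k=D_0\cup\{x_{t_1},\dots,x_{t_k}\},\qquad
h_k=\min(e_{A_{k-1}},1)-\min(e_{A_k},1),
$$
$$
Y=\sum_{k=1}^M\ \sum_{t\in I_k\setminus\{t_k\}}h_k(x_t).
$$
The functions $h_k$ are nonnegative. Their sum telescopes, so $\sum_kh_k\le1$ pointwise.

The stream has a density $\prod_tf_t(x_t\mid x_1,\dots,x_{t-1})$ with respect to $\mu^n$, where $f_t\le\rho$. To bound $\mathbb E\,e^Y$, replace the factors $f_{t_1},\dots,f_{t_M}$ by $\rho$, and fix $x_{t_1},\dots,x_{t_M}$. The functions $h_k$ are then fixed. Integrate the remaining samples from the last to the first. A sample outside the intervals contributes a factor one. Since $e^h\le1+2h$ on $[0,1]$, a sample of $I_k\setminus\{t_k\}$ contributes
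$$
\int e^{h_k}f_t\,d\mu\le1+2\rho\int h_k\,d\mu .
$$
The product of these bounds is at most $\exp(2\rho s\sum_k\int h_k\,d\mu)\le e^{2\rho s}$. Integrating the $M$ fixed samples gives
$$
\mathbb E\,e^Y\le\rho^Me^{2\rho s}.
$$

By Markov's inequality, $Y\ge2\rho s+6M\ell$ has probability at most $n^Me^{-6M\ell}$. There are at most $n^{3M+1}\le n^{4M}$ patterns with $M\ge1$ intervals, and $\sum_{M\ge1}(n^5e^{-6\ell})^M\le\eta/2$. Hence, with probability at least $1-\eta/2$, every such pattern satisfies
$$
Y<2\rho s+6M\ell. \tag{3}
$$

Assume (3) and the statements of Lemma 1. The rounds that have enlarged $A$ so far define a pattern with $M=a+p$: the intervals are the decided samples, and $x_{t_k}$ is the added sample. There is nothing to prove if $M=0$.

Consider a round with pivot $z_i$. All of $z_1,\dots,z_{j+1}$ were discarded, so $S_{ll}=e_A(z_l)\le e_D(z_l)<1$ for each of them. Also $S_{ii}>0$, because $\beta_i>L$. By (1), this round contributes to $Y$ the amount
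$$
\sum_{l\le j+1,\ l\ne i}\frac{S_{il}^2}{S_{ii}}\ \ge\ \beta_i-1\ \ge\ 12\ell .
$$
The other rounds contribute nonnegative amounts. Thus (3) gives $12p\ell<2\rho s+6(a+p)\ell$, and therefore $p\le a+\rho s$. ∎

### B. Random streams

**Theorem 1 (Cost for i.i.d. and smooth streams).** *Fix $\rho\ge1$, and let $n\ge\rho$. With block length $s=\min(b,|D|+1)$, the criterion has latency $b$. For every kernel, every $\delta>0$ and every $\rho$-smooth stream, with probability at least $1-\eta$, it is $(\delta,\varepsilon)$-faithful and uses*
$$
O\!\left(\frac{\ell^2}{\varepsilon^2}\Big[\,n\Big(m+\frac{m^2}{b}\Big)+m^3\Big]\right)
$$
*operations. Moreover, it makes $O(nm)$ kernel evaluations, and stores $O(m)$ samples and $O(m^2)$ numbers. The implied constants depend only on $\rho$.*

*Proof.* The queue consists of at most $b$ consecutive samples, which gives the latency. Assume the event of Lemma 2. The run is then faithful, and $|A|+s=O(|D|+1)$ at all times. Apart from the factor $\varepsilon^{-2}\ell^2$, a round costs $O((|D|+1)^2)$.

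On the one hand, $O(m)$ rounds enlarge $A$. Together with the last round, they cost $O(m^3)$. On the other hand, every remaining round discards $s$ samples, at a cost per sample of order
$$
\frac{(|D|+1)^2}{\min(b,|D|+1)}=O\Big(m+\frac{m^2}b\Big).
$$

Finally, we keep in memory the kernel values between the elements of $A$ and of the queue. A sample is paired only with the elements of $A$ and with its $O(m)$ neighbors in the queue. The sign vectors are processed one at a time. This gives the last claims. ∎

With latency at least $m$ and $n\ge m^2$, the cost per sample is $O(\varepsilon^{-2}\ell^2m)$. It depends neither on $\delta$ nor on the conditioning of the Gram matrix.

### C. Arbitrary streams

**Theorem 2 (Cost for any stream).** *There is a criterion with latency $b$ that, for every kernel, threshold, stream and initial dictionary, with probability at least $1-\eta$, is $(\delta,\varepsilon)$-faithful and uses*
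$$
O\!\left(\frac{\ell^3}{\varepsilon^2}\Big[\,n\Big(m+\frac{m^2}{\sqrt b}\Big)+m^3\Big]\right)
$$
*operations. Its decisions need not follow the order of arrival.*

*Proof.* Factor the Gram matrix of the initial dictionary, in $O(m^3)$ operations. Split the stream into at most $2n/b$ windows of at most $b$ consecutive samples.

When a window is complete, draw $\lceil b\ell\rceil$ samples from it, uniformly and with replacement. Reset $A=D$. Run the criterion of Section III on these draws, with $s=\min(\lceil\sqrt b\rceil,|D|+1)$ and failure probability $\eta/(2n)$. The corresponding logarithm is $O(\ell)$. A sample is accepted when one of its copies is accepted. The other samples are discarded at the end of the window.

A given sample is never drawn with probability at most $e^{-\ell}=\eta/(2n)$. Given the past, the draws are i.i.d. Hence, with probability at least $1-\eta$, every sample is drawn and Lemma 2 holds with $\rho=1$ in every window. Errors only decrease as $D$ grows, so the run is faithful.

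Consider a window with $a$ acceptances. We have $|A|=O(|D|+1)$ throughout, and at most $2a+\lceil\sqrt b\rceil$ rounds enlarge $A$. As in the previous proof, the window costs $O(\varepsilon^{-2}\ell^2)$ times
$$
b\ell\Big(m+\frac{m^2}{\sqrt b}\Big)+(a+\sqrt b)\,m^2 .
$$
The numbers $a$ sum to at most $m$. Summing over the windows concludes the proof. ∎

## V. Computational complexity: lower bound

### A. Model and statement

A deterministic criterion is an algebraic computation tree [23]. An operation loads a real constant, loads $\kappa(x_i,x_j)$ for two received samples, applies one of $+,-,\times,\div,\sqrt{\phantom x}$ to earlier values, or branches on the sign of a value. Receiving a sample and announcing a decision are nodes without cost.

A randomized criterion is a random tree, independent of the stream. Memory is unlimited and free, and discarded samples remain accessible. The tree may depend arbitrarily on $n,m,b$ and $\delta$. The criteria studied in [1], and that of Section III, belong to this model.

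We require much less than faithfulness. A run is **successful** if it accepts at most $n/4$ samples and its final dictionary satisfies $e_D(x_t)\le\delta^2$ for all $t$. In a feature space of dimension $m\le n/4$, every faithful run is successful, because its atoms are linearly independent.

**Theorem 3 (Cost of any criterion).** *Let $m\ge2$ and $n\ge4m$. There is $\delta_0=\delta_0(m,n)>0$ such that the following holds for all $0<\delta\le\delta_0$ and all $b$. Suppose that a randomized criterion with latency $b$ is successful with probability at least $19/20$ on every i.i.d. stream from the unit ball of $\mathbb R^m$, with the linear kernel. Then, for some such stream, its expected number of operations is at least*
$$
\max\left\{\frac{n(m-1)}{16},\ \frac{n\,m(m-1)}{32\,b}\right\}.
$$

The linear kernel serves only to generate the Gram matrix, and the criterion does not see the coordinates. With $\eta=n^{-3}$, the bound of Theorem 1 also holds in expectation on these streams, since any run has at most $n$ rounds. Therefore, for fixed $\varepsilon$ and $n\ge\max(m^2,4m)$, **the optimal cost per sample is $m+m^2/b$, up to a factor $O(\log^2n)$.**

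### B. A stream with one hidden sample

Set $d=m-1$ and $\tau=2\delta^2$, with $\delta\le1/2$. Draw independently:

- a matrix $Q$, uniform among the symmetric $d\times d$ matrices with eigenvalues in $(1/4,1/2)$;
- vectors $u_1,\dots,u_n$, uniform in the unit ball of $\mathbb R^d$;
- marks $\chi_1,\dots,\chi_n\in\{0,1\}$, each equal to one with probability $1/n$.

Let $x_t=(Q^{1/2}u_t,\sqrt\tau\,\chi_t)$. Given $Q$, this stream is i.i.d. in the unit ball of $\mathbb R^m$, with kernel values
$$
\kappa_{ij}=u_i^\top Qu_j+\tau\chi_i\chi_j .
$$

For the same $Q$, vectors and tree, the *null run* is the run with no mark, and the *$t$-marked run* is the run in which only $x_t$ is marked. Their inputs differ only in the entry $\kappa_{tt}$, by $\tau$. Let $\eta_0$ and $\eta_t$ be their probabilities of being unsuccessful.

Having no mark, and having exactly one mark, are events of probability at least $1/4$ each. Hence $\eta_0+\frac1n\sum_t\eta_t\le1/5$. A successful null run discards at least $3n/4$ samples. A successful $t$-marked run accepts $x_t$, whose squared distance to the span of all the other samples is at least $\tau>\delta^2$. Define
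$$
\Delta_t=\Pr(\text{the null run discards }x_t)-\Pr(\text{the $t$-marked run discards }x_t).
$$
It follows that
$$
\frac1n\sum_{t=1}^n\Delta_t\ \ge\ \frac34-\frac15=\frac{11}{20}. \tag{4}
$$

In the next two lemmas, $o(1)$ tends to zero with $\tau$ for fixed $m$ and $n$, **uniformly over all trees**. It is therefore enough to prove them for a deterministic tree. We write $U=(u_j)_{j\ne t}$.

**Lemma 3 (Kernel evaluations).** *Let $J_t$ be the set of indices $j\ne t$ for which the null run reads $\kappa_{tj}$. Then $\Delta_t\le\Pr(|J_t|\ge d)+o(1)$.*

*Proof.* Fix a set $J$ with $|J|<d$, and let $\xi=(Q,U,(\kappa_{tj})_{j\in J})$. Given $\xi$, the vector $u_t$ is uniform on a slice of the ball of dimension at least one. On this slice, $y=u_t^\top Qu_t$ is a nonconstant polynomial, so it has a conditional density. Translations are continuous in $L^1$. By dominated convergence, the total variation distance between the laws of $(\xi,y)$ and $(\xi,y+\tau)$ is $o(1)$.

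Consider the event that a run discards $x_t$ and reads exactly the off-diagonal entries indexed by $J$ in row $t$. It is determined by $(\xi,\kappa_{tt})$. Its probabilities in the null and $t$-marked runs thus differ by $o(1)$. Summing over the finitely many sets $J$ gives
$$
\Pr(\text{the null run discards }x_t,\ |J_t|<d)\le\Pr(\text{the $t$-marked run discards }x_t)+o(1),
$$
which implies the claim. ∎

**Lemma 4 (Operations before a decision).** *Let $N=d(d+1)/2$. Let $k_t$ be the number of operations of the null run between the arrival of $x_t$ and the decision on it. Then $\Delta_t\le\Pr(k_t\ge N/2)+o(1)$.*

*Proof.* Let $k$ be the largest integer with $2k<N$. Let $E$ be the event that $k_t\le k$ and that the two runs decide differently on $x_t$. It suffices to show that $\Pr(E)=o(1)$.

*Describing a short computation.* Put $v=Qu_t$. In the null run,
$$
\kappa_{tj}=u_j^\top v\quad(j\ne t),\qquad \kappa_{tt}=v^\top Q^{-1}v .
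$$
The two runs coincide up to the node where $x_t$ arrives, and this node depends only on $(Q,U)$. On $E$, they separate at a sign test $\nu$ among the next $k$ operations. Given $(Q,U)$, there are at most $3^k$ candidates for $\nu$.

The path from the arrival to $\nu$ is a program of at most $k$ operations. Replace by a formal parameter each constant, each kernel value not involving $x_t$, and each operand computed before the arrival. This uses at most $2k$ parameters. Call the result a *scheme*. There are finitely many schemes for given $m$ and $n$. The actual parameter vector $c\in\mathbb R^{2k}$ depends on $(Q,U,\nu)$, but not on $u_t$.

Fix $U$. Evaluate a scheme $F$ with parameters $c$, with $\kappa_{tj}=u_j^\top v$, and with a free real value $y$ in place of $\kappa_{tt}$. The value tested at the end is positive, zero, negative or undefined. Call $y$ a *breakpoint* of $(F,c,v)$ if this state is not locally constant at $y$. The four states define semialgebraic sets, so there are finitely many breakpoints. On $E$, the interval
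$$
[\,v^\top Q^{-1}v,\ v^\top Q^{-1}v+\tau\,] \tag{5}
$$
contains a breakpoint of the scheme and parameters associated with $\nu$.

*Counting dimensions.* For vectors $v_1,\dots,v_N$, consider the pairs $(c,z)\in\mathbb R^{2k}\times\mathbb R^N$ such that $z_l$ is a breakpoint of $(F,c,v_l)$ for every $l$. They form a semialgebraic set with finite fibers over $c$, hence of dimension at most $2k$. Project this set onto the $z$ coordinates, take the union over all schemes, and take the closure. The resulting set $Z\subset\mathbb R^N$ has dimension less than $N$, hence measure zero (see the Appendix). It depends on $(U,v_1,\dots,v_N)$, but not on the tree or on $\tau$.

Now draw $N$ independent copies of $u_t$. Let $v_1,\dots,v_N$ be their images under $Q$, and set
$$
\mathbf y=(v_l^\top Q^{-1}v_l)_{l\le N}.
$$
The tuple $(Q,v_1,\dots,v_N)$ has a joint density and is independent of $U$. Almost surely, the matrices $v_lv_l^\top$ form a basis of the symmetric matrices. Indeed, matrices of this form span that space, so the relevant determinant is a nonzero polynomial. In that case, the map $Q\mapsto\mathbf y$ is a diffeomorphism onto its image.

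Thus $\mathbf y$ has a density given $(U,v_1,\dots,v_N)$, and $\mathbf y\notin Z$ almost surely. Since $Z$ is closed,
$$
\gamma(\tau):=\Pr\big(\operatorname{dist}_\infty(\mathbf y,Z)\le\tau\big)\longrightarrow0\qquad\text{as }\tau\to0 .
$$
The function $\gamma$ does not depend on the tree.

*Combining the two steps.* Let $\pi_\nu$ be the probability, given $(Q,U)$, that $E$ occurs with separation at $\nu$. Suppose that this happens at the same node for all $N$ copies. The copies then share one scheme and one parameter vector, and (5) gives $\operatorname{dist}_\infty(\mathbf y,Z)\le\tau$. By Jensen's inequality,
$$
\gamma(\tau)\ \ge\ \mathbb E\sum_\nu\pi_\nu^N\ \ge\ \mathbb E\Big(3^{-k}\sum_\nu\pi_\nu\Big)^N\ \ge\ \big(3^{-k}\Pr(E)\big)^N .
$$
Hence $\Pr(E)\le3^k\gamma(\tau)^{1/N}=o(1)$. ∎

### C. Proof of Theorem 3

Choose $\delta_0\le1/2$ so that all the $o(1)$ terms are at most $1/20$ for $\delta\le\delta_0$. By (4) and the two lemmas,
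$$
\sum_t\Pr(|J_t|\ge d)\ge\frac n2,\qquad\sum_t\Pr(k_t\ge N/2)\ge\frac n2 .
$$
A kernel value involves at most two samples, so the null run makes at least $nd/4$ evaluations on average. At most $b$ samples are undecided at any time, so an operation is counted in at most $b$ of the numbers $k_t$. The null run therefore makes at least $nN/(4b)$ operations on average.

The stream has no mark with probability at least $1/4$. Since $d=m-1$ and $N=m(m-1)/2$, both stated bounds hold on average over $Q$. The larger one then holds for some $Q$. ∎

## VI. Approximation errors of samples and features

### A. Errors of arbitrary samples

The criterion also computes the errors themselves to relative accuracy, even when they span many orders of magnitude.

**Theorem 4 (All approximation errors).** *Let $D$ be any dictionary of $m$ atoms, and let $x_1,\dots,x_n$ be any samples with $\kappa(x_i,x_i)\le R^2$. For $0<\sigma\le R$, set*
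$$
V_i=e_D(x_i)+\sigma^2,\qquad H=\lceil\log_2\log_2(4R^2/\sigma^2)\rceil,\qquad\bar\ell=\ln(2nH/\eta).
$$
*With probability at least $1-\eta$, one can compute numbers $\hat V_i$ such that $V_i\le\hat V_i\le(1+\varepsilon)V_i$ for all $i$, in*
$$
O\big((nm+m^3)(\varepsilon^{-2}\bar\ell^{\,4}+H\bar\ell)\big)
$$
*operations.*

*Proof.* Give each $\kappa(x_i,\cdot)$ an additional component of length $\sigma$, orthogonal to everything else. This adds $\sigma^2$ to the corresponding diagonal entry of the Gram matrix, and turns $V_i$ into an approximation error. We maintain upper bounds $\hat V_i\ge V_i$, starting from $2R^2$, and write $\theta_i=V_i/\hat V_i$.

Firstly, we obtain coarse bounds. Split the samples into $\lceil n/m\rceil$ blocks of size at most $m$. In each block, let $S$ be the Gram matrix of the vectors $r_D(x_i)/\hat V_i^{1/2}$. Its diagonal entries are $\theta_i\le1$, so the Cauchy–Schwarz inequality gives $\theta_i^2\le\beta_i\le n\theta_i$.

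Compute estimates $\hat\beta_i\in[\beta_i/2,3\beta_i/2]$ as in Section III-B, with $\bar\ell$ in place of $\ell$. Multiply $\hat V_i$ by $(2\hat\beta_i)^{1/2}$, a factor lying between $\theta_i$ and $(3n\theta_i)^{1/2}$. The new ratio satisfies
$$
\theta_i'\le1,\qquad 3n\theta_i'\ge(3n\theta_i)^{1/2}.
$$
After $H$ repetitions, $3n\theta_i\ge(\sigma^2/2R^2)^{2^{-H}}\ge1/2$, that is, $\hat V_i\le6nV_i$. This phase costs $O(m^3+H\bar\ell(nm+m^2))$. It fails with probability at most $2nHe^{-4\bar\ell}\le\eta/2$.

Secondly, we refine the bounds. Divide the feature vector of $x_i$ by $2\hat V_i^{1/2}$, so that all errors are at most $1/4$. Run the criterion of Theorem 2 from $D$, with $b=n$, threshold one and tolerance $\varepsilon/12$. A faithful run accepts nothing.

Each sample receives either its exact error or, by Lemma 1(b), an estimate within $\varepsilon/24$. After undoing the scaling, we know $V_i$ within $\varepsilon\hat V_i/6$. Adding this margin to the estimate gives a new upper bound with
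$$
V_i\le\hat V_i'\le V_i+\frac\varepsilon3\hat V_i. \tag{6}
$$
After $\lceil\log_3(6n)\rceil$ repetitions of (6), we have $\hat V_i\le\frac52V_i$. One more gives $\hat V_i\le(1+\varepsilon)V_i$.

Share the failure probability $\eta/2$ among these $O(\bar\ell)$ runs. Since $m^2\sqrt n\le nm+m^3$, each costs $O(\varepsilon^{-2}\bar\ell^{\,3}(nm+m^3))$. ∎

Add $\sigma^2$ to the diagonal of the Gram matrix of the atoms as well. Then $V_i$ is the predictive variance at $x_i$ of a Gaussian process with training inputs $D$ and noise variance $\sigma^2$. The usual formulas cost $O(m)$ per predictive mean and $O(m^2)$ per variance. Faster methods, such as [24], [25], rely on low-rank, grid or feature approximations. Theorem 4 removes the difference for $n\ge m^2$ test points, up to logarithmic factors, for every kernel and every set of inputs.

### B. Errors of features

For a faithful run and any feature $\psi=\sum_i\alpha_i\kappa(x_i,\cdot)$, the triangle inequality gives
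$$
\|(I-P_D)\psi\|_{\mathbb H}\le\delta\sum_{x_i\text{ discarded}}|\alpha_i| .
$$
This is the inequality from which [1, Sec. V] derives the bounds for the approximation criterion on the empirical mean and the principal axes. Those bounds therefore apply to the criteria of Theorems 1 and 2. For instance, the error on the empirical mean is at most $(1-m/n)\delta$.

Moreover, starting from an empty dictionary, the determinant of the Gram matrix of $D$ is the product of the errors at acceptance. It is thus at least $((1-\varepsilon)\delta^2)^m$, and determinant bounds on the dictionary size carry over as well.

## VII. Final remarks

In this paper, we showed that the quadratic cost of the approximation criterion comes from deciding instantaneously. For i.i.d. samples accessed through a kernel, latency $b$ gives the optimal cost $m+m^2/b$ per sample, up to logarithmic factors. A Babel measure plays a central role, since applying it to the residuals certifies that a whole block can be tested with a few linear solves.

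The results have several limits. The costs are amortized and assume exact arithmetic, and rounding errors were not analyzed. Theorem 3 concerns small thresholds, and its $\delta_0$ is not explicit. Some restriction of this kind is necessary, since random projections give nearly linear cost without delay when $\delta/R$ is constant. That theorem also does not cover criteria that use the coordinates of the samples and the formula of a particular kernel. Finally, for samples in adversarial order and $1\ll b\ll m^2$, a gap remains between Theorems 2 and 3.

## Appendix

This appendix states the known results used above.

Let $g^1,\dots,g^q$ be independent vectors of independent uniform signs. For any vector $w$ and any $\theta\in(0,1)$, Achlioptas's inequality [26] gives
$$
\Pr\Big(\Big|\frac1q\sum_{k=1}^q\langle g^k,w\rangle^2-\|w\|^2\Big|>\theta\|w\|^2\Big)\le2e^{-q\theta^2/12}. \tag{7}
$$

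Let $S$ be a square matrix with $\sum_lS_{il}^2\le B$. Then $g_i(Sg)_i-S_{ii}=\sum_{l\ne i}S_{il}\,g_ig_l$ is a weighted sum of independent signs. For $t>0$, Hoeffding's inequality gives, as in [18],
$$
\Pr\Big(\Big|\frac1q\sum_{k=1}^qg^k_i(Sg^k)_i-S_{ii}\Big|>t\Big)\le2e^{-qt^2/(2B)}. \tag{8}
$$

Lemma 4 uses the following facts [27, Ch. 2]:

- A set defined by a first-order formula in polynomial inequalities is semialgebraic.
- A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.
- A semialgebraic set whose projection to $\mathbb R^j$ has finite fibers has dimension at most $j$.
- Projections, closures and finite unions do not increase the largest dimension.
- A semialgebraic subset of $\mathbb R^N$ of dimension less than $N$ has measure zero.

## References

[1] P. Honeine, "Approximation errors of online sparsification criteria," arXiv preprint, Sept. 2014.

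[2] L. Csató and M. Opper, "Sparse on-line Gaussian processes," *Neural Computation*, vol. 14, 2002.

[3] Y. Engel, S. Mannor, and R. Meir, "The kernel recursive least-squares algorithm," *IEEE Trans. Signal Processing*, vol. 52, 2004.

[4] J. Platt, "A resource-allocating network for function interpolation," *Neural Computation*, vol. 3, 1991.

[5] C. Richard, J. C. M. Bermudez, and P. Honeine, "Online prediction of time series data with kernels," *IEEE Trans. Signal Processing*, vol. 57, 2009.

[6] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Information Theory*, vol. 50, 2004.

[7] H. Fan, Q. Song, and S. B. Shrestha, "Online learning with kernel regularized least mean square algorithms," *Knowledge-Based Systems*, vol. 59, 2014.

[8] D. Calandriello, A. Lazaric, and M. Valko, "Analysis of Nyström method with sequential ridge leverage scores," *UAI*, 2016.

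[9] C. Musco and C. Musco, "Recursive sampling for the Nyström method," *NeurIPS*, 2017.

[10] E. N. Epperly, J. A. Tropp, and R. J. Webber, "Embrace rejection: Kernel matrix approximation by accelerated randomly pivoted Cholesky," arXiv:2410.03969, 2024.

[11] A. Bakshi, N. Chepurko, and D. P. Woodruff, "Robust and sample optimal algorithms for PSD low rank approximation," *FOCS*, 2020.

[12] A. Rudi, D. Calandriello, L. Carratino, and L. Rosasco, "On fast leverage score sampling and optimal learning," *NeurIPS*, 2018.

[13] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Computing*, vol. 40, 2011.

[14] M. Fornace and M. Lindsey, "Column and row subset selection using nuclear scores," arXiv:2407.01698, 2024.

[15] R. Freivalds, "Probabilistic machines can use less running time," *IFIP Congress*, 1977.

[16] C. Bekas, E. Kokiopoulou, and Y. Saad, "An estimator for the diagonal of a matrix," *Applied Numerical Mathematics*, vol. 57, 2007.

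[17] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff, "Hutch++: Optimal stochastic trace estimation," *SOSA*, 2021.

[18] R. A. Baston and Y. Nakatsukasa, "Stochastic diagonal estimation: Probabilistic bounds and an improved algorithm," arXiv:2201.10684, 2022.

[19] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," technical report, UC Santa Cruz, 1986.

[20] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*. Springer, 1997.

[21] R. Clifford, A. Grønlund, and K. G. Larsen, "New unconditional hardness results for dynamic and online problems," *FOCS*, 2015.

[22] N. Haghtalab, T. Roughgarden, and A. Shetty, "Smoothed analysis with adaptive adversaries," *FOCS*, 2021.

[23] M. Ben-Or, "Lower bounds for algebraic computation trees," *STOC*, 1983.

[24] G. Pleiss, J. R. Gardner, K. Q. Weinberger, and A. G. Wilson, "Constant-time predictive distributions for Gaussian processes," *ICML*, 2018.

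[25] J. T. Wilson, V. Borovitskiy, A. Terenin, P. Mostowsky, and M. P. Deisenroth, "Efficiently sampling functions from Gaussian process posteriors," *ICML*, 2020.

[26] D. Achlioptas, "Database-friendly random projections: Johnson–Lindenstrauss with binary coins," *J. Computer and System Sciences*, vol. 66, 2003.

[27] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
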